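# Tail dependence and extreme portfolio Value-at-Risk: sharp limits of identification and estimation

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider long-only portfolios of $d$ nonnegative, tail-equivalent, regularly varying losses with tail index $\alpha>1$. We find the worst-case factor by which all tail copulae of dimension at most $m$ leave the Value-at-Risk (VaR) undetermined in the limit of extreme levels. Up to constants depending on $\alpha$, it equals $d^{1-m/\alpha}$ for $m<\alpha$ and $(d/m^2)^{\theta(1-\theta)/\alpha}$ for $\alpha\le m\le\sqrt d$, where $\theta$ is the fractional part of $\alpha$. For noninteger $\alpha$ and $d\to\infty$, the factor tends to one if and only if $m/\sqrt d\to\infty$. Knowing only the tail-dependence coefficients adds a term of order $(\log d)^{1-1/\alpha}$. Further, for given $\alpha$, a rank estimator using $k$ exceedances per margin recovers the ratio of portfolio VaR to marginal VaR for all portfolios at once. Apart from bias, its relative error is at most of order $(d^{\alpha-1}/k)^{1/2}$. The resulting rate is minimax under a second order condition imposed at tail probabilities below $d^{-\alpha}/2$.

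Keywords: Tail copula, Tail-dependence coefficient, Value-at-Risk, Spectral measure, Approximate inclusion-exclusion, High dimension, Minimax rate.

## 1. Introduction

Banks and insurers measure tail dependence in order to learn how much capital a portfolio requires. A portfolio may contain hundreds of risks, whereas tail dependence is usually measured for two of them at a time. A parametric model then bridges the gap to the Value-at-Risk (VaR). It is natural to ask how much of the resulting figure is fixed by the measurements.

Schmidt and Stadtmüller (2006) placed the tail-dependence coefficient within the theory of tail copulae, estimated these from ranks, and named the calibration of VaR models as an application. We quantify what can be achieved in this application. We consider $d$ nonnegative, tail-equivalent losses with tail index $\alpha>1$, long-only portfolios, and VaR levels tending to one. The portfolio VaR is then asymptotic to the marginal VaR times $\rho^{1/\alpha}$, where $\rho$ is a functional of the extremal dependence structure. Let $\theta$ be the fractional part of $\alpha$. There are three main results.

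1. In the worst case, the tail copulae of dimension at most $m$ leave $\rho$ undetermined by a factor of order $d^{\alpha-m}$ if $m<\alpha$, and of order $(d/m^2)^{\theta(1-\theta)}$ if $\alpha\le m\le\sqrt d$. Thus triples determine the limiting VaR when $\alpha=3$. When $\alpha=2.5$, groups of order $\sqrt d$ are needed to determine it even within a constant factor.
2. If the tail copulae are replaced by their tail-dependence coefficients, the order of this factor increases by the summand $(\log d)^{\alpha-1}$. In particular, the coefficients of all groups together leave a factor of exactly this order.
3. For given $\alpha$, the $d$-dimensional ranks determine $\rho$ for all portfolios with stochastic relative error $O((d^{\alpha-1}/k)^{1/2})$, where $k$ is the number of exceedances per margin. No smoothness is required. A minimax bound shows that the factor $d^{\alpha-1}$ cannot be reduced.

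The closest work on the first two problems is Yuen, Stoev and Cooley (2020). They describe the range of $\rho$ under constraints on extremal coefficients by semi-infinite programs, and they solve the case of a single $d$-variate coefficient for balanced portfolios. Their Remark 2.1 leaves open how far full or partial knowledge of the coefficients confines $\rho$. Our second result answers this in the worst case, up to constants, when all coefficients up to a given order are known. The threshold $\sqrt d$ is familiar from approximate inclusion-exclusion for unions of events (Linial and Nisan (1990), Kahn, Linial and Samorodnitsky (1996)). Here the variables are real-valued, and the approximation must have a small relative error however unequal their sizes are.

Concerning estimation, Mainik and Rüschendorf (2010) give limit theorems for extreme portfolio risk in fixed dimension. Drees and Huang (1998) find optimal rates for the bivariate stable tail-dependence function. Finite-sample bounds for rank estimators are due to Goix, Sabourin and Clémençon (2015) and Clémençon et al. (2023); see Bücher et al. (2026) for linearizations in high dimension. The bounds of the first two of these papers concern absolute errors and contain terms of order $d/\sqrt k$. Since $\rho$ may be as small as $d^{1-\alpha}$, we need a different argument.

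Section 2 contains the definitions, and Section 3 the approximation result on which Section 4 is built. Sections 4 and 5 treat tail copulae and tail-dependence coefficients, respectively. Estimation and its optimality follow in Sections 6 and 7. Two tools are proved in the Appendix.

## 2. Tail copulae, tail dependence and Value-at-Risk

Let $X=(X_1,\dots,X_d)'$, $d\ge2$, have nonnegative components with continuous distribution functions $F_j$. Put $U_j=1-F_j(X_j)$.

**Definition 1 (Tail copulae).** *For $\emptyset\ne I\subset\{1,\dots,d\}$, the upper tail copula and the tail-dependence coefficient of the group $I$ are*
$$\Lambda_I(x)=\lim_{t\to\infty}t\,\mathbb P(U_j\le x_j/t\ \ \forall j\in I),\qquad \lambda_I=\Lambda_I(1,\dots,1).$$

We assume that all these limits exist. Let $U_*=\min_jU_j$ and $Y=(U_*/U_j)_{j\le d}$. As $s\to0$, the measures $s^{-1}\mathbb P(U_*\le s,\,Y\in\cdot)$ converge weakly to the *spectral measure* $\Phi$ on $\mathbb S=\{y\in[0,1]^d:\max_jy_j=1\}$, and
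$$\Lambda_I(x)=\int\min_{j\in I}x_jy_j\,\Phi(dy),\qquad\int y_j\,\Phi(dy)=1\quad(j\le d).\tag{2.1}$$
Every measure on $\mathbb S$ satisfying the latter constraints belongs to a max-stable distribution (Resnick (1987), Chapter 5).

Let $\Delta$ be the unit simplex of portfolio weights. For $w\in\Delta$ put
$$f_w(y)=\Big(\sum_jw_jy_j^{1/\alpha}\Big)^\alpha,\qquad\rho(w)=\rho_\Phi(w)=\int f_w\,d\Phi .$$
If the tails $1-F_j$ are asymptotically equal and regularly varying with index $-\alpha$, then
$$\lim_{p\to0}\frac{\mathrm{VaR}_{1-p}(w'X)}{\mathrm{VaR}_{1-p}(X_1)}=\rho(w)^{1/\alpha};\tag{2.2}$$
see Barbe, Fougères and Genest (2006) or Yuen et al. (2020), formula (1.7). Different marginal scales can be absorbed in $w$.

Throughout, $\alpha>1$, $r=\lfloor\alpha\rfloor$ and $\theta=\alpha-r$. Superadditivity of $x\mapsto x^\alpha$ and Minkowski's inequality give
$$d^{1-\alpha}\le\sum_jw_j^\alpha\le\rho(w)\le1.\tag{2.3}$$

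**Definition 2 (Ambiguity factors).** *For $1\le m\le d$, let $K(d,m)$ be the supremum of $\rho_\Phi(w)/\rho_\Psi(w)$ over all $w\in\Delta$ and all spectral measures $\Phi,\Psi$ having the same $\Lambda_I$ for $|I|\le m$. Define $K^*(d,m)$ likewise, with $\lambda_I$ in place of $\Lambda_I$.*

Both factors are nonincreasing in $m$, and $1\le K\le K^*$. The corresponding factors for the VaR are their powers with exponent $1/\alpha$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$.

## 3. Approximation by functions of few variables

Put $S=S(v)=v_1+\dots+v_d$ for $v\in[0,\infty)^d$. A *$(\beta,m)$-form* is a finite sum of Borel functions of $v$, each of which is homogeneous of degree $\beta$, is bounded on $[0,1]^d$, and depends on at most $m$ coordinates. When forms are multiplied, both parameters add.

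**Lemma 1.** *If an $(\alpha,m)$-form $F$ satisfies $aS^\alpha\le F\le a'S^\alpha$ with $a>0$, then $K(d,m)\le a'/a$.*

PROOF. Substitute $v_j=w_jy_j^{1/\alpha}$. Each summand of $F$ becomes a function $g(y_I)$, $|I|\le m$, which is homogeneous of degree one. Let $\mu_I$ be the image of $ds\,\Phi(dy)$ on $(0,\infty)\times\{y_I\ne0\}$ under $x=(s/y_j)_{j\in I}$. By (2.1), its distribution function is given by the $\Lambda_J$, $J\subset I$. With $x_*=\min_{j\in I}x_j$,
$$\int g(y_I)\,d\Phi=\int_{\{x_*\le1\}}g\big((x_*/x_j)_{j\in I}\big)\,\mu_I(dx).$$
Hence, for $\Phi,\Psi$ as in the definition of $K$, we have $a\rho_\Phi\le\int F\,d\Phi=\int F\,d\Psi\le a'\rho_\Psi$. $\square$

The next construction locates the $\ell$ largest coordinates and measures the others relative to them. It is suggested by quantum algorithms for minimum finding and small-error search (Dürr and Høyer (1996), Buhrman et al. (1999)).

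**Lemma 2.** *For $\beta>0$ and $d,\ell\in\mathbb N$ there is a $(\beta,m)$-form $F$ with*
$$m\le C_\beta\sqrt{d\ell}\qquad\text{and}\qquad|F-S^\beta|\le(2/3)^\ell S^\beta .$$

PROOF. If $\ell\ge d$, take $F=S^\beta$. Let $\ell<d$. Lemma 4 in the Appendix, with $B=d/\ell$ and $q=\lceil\sqrt{d\ell}\,\rceil$, provides polynomials $p$ and $P$ of degree at most $C_\beta\sqrt{d\ell}$. The first satisfies $|p(s)/s^\beta-1|\le2e^{-2\ell}$ on $[1,d/\ell]$.

Order the indices by decreasing $v_j$, breaking ties by index. For $|J|=\ell$, let $N_J$ be the number of indices outside $J$ that precede the last member of $J$. Put
$$T_J=\sum_{j\in J}v_j,\qquad S_J=T_J+\sum_{j\notin J}\min\big(v_j,\min_{i\in J}v_i\big),\qquad F=\sum_{|J|=\ell}P(N_J)\,T_J^\beta\,p(S_J/T_J),$$
where terms with $T_J=0$ are zero. Both $N_J$ and $S_J/T_J$ are sums of bounded scale-invariant functions, each involving $J$ and at most one further index. Expanding the polynomials shows that $F$ is a $(\beta,\ell+\deg P+\deg p)$-form.

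We have $1\le S_J/T_J\le d/\ell$ and $S_J\le S$. The set of the first $\ell$ indices has $N_J=0$ and $S_J=S$. For $1\le N\le d-\ell$, exactly $\binom{\ell+N-1}{\ell-1}$ sets have $N_J=N$. The properties of $P$ therefore give, for $v\neq0$,
$$\Big|\frac F{S^\beta}-1\Big|\le2e^{-2\ell}+2\sum_{N\ge\ell+2}\frac{(2N)^{\ell-1}}{(\ell-1)!}\,\frac{(\ell+1)!}{(4N)^{\ell+1}}\le2e^{-2\ell}+\ell\,2^{-\ell-2}\le(2/3)^\ell.\qquad\square$$

## 4. Bounds from tail copulae

**Theorem 1.** *Let $\alpha>1$ and $1\le m<d$.*

*i) If $m<\alpha$, then $K(d,m)\asymp d^{\alpha-m}$.*

*ii) If $m\ge\alpha$ and $\theta=0$, then $K(d,m)=1$.*

*iii) If $\alpha<m\le\sqrt d$ and $\theta>0$, then $K(d,m)\asymp(d/m^2)^{\theta(1-\theta)}$.*

*iv) If $m>\alpha$, $m\ge\sqrt d$ and $\theta>0$, then $e^{-Cm^2/d}\le K(d,m)-1\le Ce^{-cm^2/d}$.*

Part ii) is elementary and is included for completeness. For $\alpha=2$, compare the pairwise dependence matrix of Cooley and Thibaud (2019).

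PROOF. **(Upper bounds)** We apply Lemma 1. For i), the form $F=(\sum_jv_j^{\alpha/m})^m$ satisfies $d^{m-\alpha}S^\alpha\le F\le S^\alpha$. For ii), take $F=S^\alpha$.

Now let $\theta>0$ and $m\ge r+1$. Split the coordinates into $M\le C\max(1,d/m^2)$ blocks of size at most $\max(1,\lfloor c_0m^2\rfloor)$, where $c_0$ is a small constant. Let $S_1,\dots,S_M$ be the block sums, and put
$$A=\sum_iS_i^{1+\theta},\qquad B=\sum_iS_i^\theta,\qquad G=A+M^{\theta-1}SB .$$
We have $A\le S^{1+\theta}$. Hölder's inequality gives $B\le M^{1-\theta}S^\theta$ and $S\le A^{1-\theta}B^\theta$. Thus
$$2S^{1+\theta}\ge G\ge A^{1-\theta}(M^{\theta-1}SB)^\theta\ge M^{-\theta(1-\theta)}S^{1+\theta}.$$
If the blocks are singletons, $S^{r-1}G$ is an $(\alpha,r+1)$-form. Otherwise, replace each $S_i^{1+\theta}$ and $S_i^\theta$ in $S^{r-1}G$ by its approximation from Lemma 2 with $\ell=1$. This changes the value by a factor in $[1/3,5/3]$. Each summand then involves at most $r+C\sqrt{c_0}\,m\le m$ coordinates, if $c_0$ is small. Hence
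$$K(d,m)\le C\max(1,d/m^2)^{\theta(1-\theta)},\tag{4.4}$$
which is the upper bound in iii).

For iv), use Lemma 2 with $\beta=\alpha$ and $\ell=\lfloor cm^2/d\rfloor$. If $\ell\ge1$, this gives $K\le1+6(2/3)^\ell$. If $\ell=0$, (4.4) suffices.

**(Pairs of models)** Let $\omega$ be a real polynomial of degree at least $m+2$ with $\omega(0)=0$, all of whose zeros are simple and lie in $\{0,\dots,d\}$. Sums over $s$ will run over these zeros. Lagrange interpolation gives
$$\sum_sp(s)/\omega'(s)=0\qquad\text{if }\deg p\le m.\tag{4.5}$$
For each zero $s\neq0$ with $\pm\omega'(s)>0$, let $\Phi_\pm$ spread the mass $\gamma/|\omega'(s)|$ uniformly over the 0-1 vectors with $s$ ones. The first integral in (2.1) then equals
$$\gamma\,\min_{j\in I}x_j\sum_{s:\,\pm\omega'(s)>0}\frac1{|\omega'(s)|}\binom s{|I|}\Big/\binom d{|I|}.$$
By (4.5), it is the same for both signs when $1\le|I|\le m$. In particular, one choice of $\gamma$ makes both $\Phi_\pm$ spectral measures.

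Put $a_s=s^\alpha/|\omega'(s)|$. For equal weights, $\rho_{\Phi_\pm}=\gamma d^{-\alpha}\sum_{\pm\omega'(s)>0}a_s$. Consequently, for any zero $s^*$,
$$K(d,m)\ge\frac{a_{s^*}}{\sum_{s\ne s^*}a_s},\qquad K(d,m)-1\ge\frac{|\sum_ss^\alpha/\omega'(s)|}{\sum_sa_s}.\tag{4.6}$$

As in Špalek (2008), most zeros will be spaced like squares. Let $W_q(x)=\prod_{j\le q}(1-x/j^2)$. Euler's product shows that $|W_q(x)|\ge|\sin\pi\sqrt x|/(\pi\sqrt x)$ for $0<x\le(q+1)^2$. Together with $\prod_{j\ge2}(1-j^{-2})=1/2$, this yields $|W_q(2)|\ge c$ and
$$W_q(x)\ge\frac{1-x}2\quad(x\le1),\qquad|W_q(x)|\ge c\,\frac{|x-j^2|}{j^2}\quad\big(|x-j^2|\le\tfrac12,\ 1\le j\le q\big).\tag{4.7}$$

**(Lower bound in i))** Take $\omega(s)=s(s-1)\cdots(s-m)(1-s/d)$. Then $a_d\ge d^{\alpha-m}$, while $a_s\le C$ for $s\le m<\alpha$. Apply (4.6).

**(Lower bound in iii))** Let $D=\lfloor d/m^2\rfloor$ and $s^*=\lceil D^{1-\theta}\rceil$. Since $K\ge1$, we may assume that $D$ is so large that $2r\le s^*\le D/2$. Take
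$$\omega(s)=s(s-1)\cdots(s-r)\Big(1-\frac s{s^*}\Big)\Big(1-\frac s{2D}\Big)W_m\Big(\frac sD\Big).$$
Then $|\omega'(s^*)|\le(s^*)^r$, so that $a_{s^*}\ge D^{\theta(1-\theta)}$. For $s\le r$ we have $a_s\le C$. For $s=Dj^2$, (4.7) gives
$$|\omega'(s)|\ge c\,s^{r+1}\cdot\frac s{s^*}\cdot j^2\cdot\frac1s,\qquad\text{hence}\qquad a_s\le Cs^*s^{\theta-1}j^{-2}\le Cj^{-2}.$$
Similarly $|\omega'(2D)|\ge cD^{r+1}/s^*$, whence $a_{2D}\le C$. Thus $\sum_{s\ne s^*}a_s\le C$, and (4.6) applies.

**(Lower bound in iv))** Insert $s^\alpha=\pi^{-1}\sin(\pi\theta)\int_0^\infty t^{\theta-1}s^{r+1}(s+t)^{-1}dt$, and use the partial fraction expansion of $x^{r+1}/\omega(x)$ at $x=-t$. This gives
$$\Big|\sum_s\frac{s^\alpha}{\omega'(s)}\Big|=\frac{\sin\pi\theta}\pi\int_0^\infty\frac{t^\alpha\,dt}{|\omega(-t)|}\ge\frac c{\max_{1\le t\le2}|\omega(-t)|}.\tag{4.8}$$
Let $C_1=12+\alpha$. If $m\ge d/(2C_1)$, take $\omega(s)=\prod_{i=0}^d(s-i)$. Then $\sum a_s\le d^\alpha2^d/d!$, and the maximum in (4.8) is $(d+2)!$. So $K-1\ge e^{-Cd}$, as required.

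Otherwise put $\ell=\lceil C_1m^2/d\rceil\in[\alpha+2,m]$ and $q=\lceil m/\ell\rceil$, and take
$$\omega(s)=\prod_{i=0}^{2\ell-1}\frac{s-i}{2\ell}\ \prod_{i=0}^{\ell-1}W_q\Big(\frac{s-i}{2\ell}\Big).$$
It has $2\ell+\ell q\ge m+2$ simple zeros, none larger than $3\ell q^2\le12m^2/\ell\le d$. The maximum in (4.8) is at most $C^\ell$.

To bound $\omega'$, use (4.7) and the inequality $i!\,(N-1-i)!\ge(cN)^N$ for $0\le i<N$.

- At a zero $s<2\ell$, the derivative of the first product has modulus at least $c^\ell$. The second product is at least $\ell!/(4\ell)^\ell\ge c^\ell$.
- At a zero $s=2\ell j^2+i$ with $0\le i<\ell$, the first product is at least $j^{4\ell}(2\ell)!/(2\ell)^{2\ell}$. The derivative of the second has modulus at least $(c/j^2)^\ell\,i!\,(\ell-1-i)!/(2\ell)^\ell$. Hence $a_s\le C^\ell j^{2\alpha-2\ell}\le C^\ell j^{-4}$.

Therefore $\sum a_s\le C^\ell$. By (4.6) and (4.8), $K-1\ge e^{-C\ell}$. $\square$

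Since $K$ is monotone in $m$, we obtain the following threshold.

**Corollary 1.** *Let $\alpha>1$ be noninteger, $m=m(d)$ and $d\to\infty$. Then $K(d,m)$ stays bounded if and only if $\liminf m/\sqrt d>0$. It tends to one if and only if $m/\sqrt d\to\infty$.*

*Remark.* The max-stable distributions belonging to $\Phi_+$ and $\Phi_-$ have identical $m$-dimensional margins. The lower bounds therefore persist if these margins are known completely.

*Example.* Suppose that in one model extreme losses always hit $s$ randomly chosen risks. In a second model they hit either one risk or all of them. Both models can be given the bivariate tail copulae $\lambda\min(x_1,x_2)$ with $\lambda=(s-1)/(d-1)$. For equal weights, the values of $\rho$ are $(s/d)^{\alpha-1}$ and $\lambda+(1-\lambda)d^{1-\alpha}$. Let $d=101$ and $\lambda=0.1$. For $\alpha=3$, the second VaR is about $2.04$ times the first. For $\alpha=1.5$, the first is about $1.45$ times the second.

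## 5. Bounds from tail-dependence coefficients

Fix $w\in\Delta$ and let $N(y,t)=\sum_jw_j\mathbf 1\{y_j>t\}$. Denote by $\nu_\Phi$ the image of $\Phi(dy)\,dt$ on $\mathbb S\times(0,1)$ under $N$. This is a measure on $[0,1]$ with moments
$$\int a^i\,\nu_\Phi(da)=\sum_{j_1,\dots,j_i}w_{j_1}\cdots w_{j_i}\,\lambda_{\{j_1,\dots,j_i\}},\qquad i\ge1.\tag{5.9}$$
In particular, its first moment is one.

**Lemma 3.** *Let $\psi\in C^1[0,1]$ with $\psi(0)=0$ and $\psi'>0$ on $(0,1]$. Then*
$$\int a^\alpha\,d\nu_\Phi\le\rho_\Phi(w)\le H(\psi)\int\psi\,d\nu_\Phi,\qquad H(\psi)=\Big(\int_0^1\psi'(a)^{-1/(\alpha-1)}da\Big)^{\alpha-1}.$$

PROOF. Let $\zeta$ be the nonincreasing function on $(0,1)$ that takes the value $y_j^{1/\alpha}$ on an interval of length $w_j$, for each $j$. Then
$$f_w(y)=\Big(\int_0^1\zeta\Big)^\alpha,\qquad\int_0^1\psi(N(y,t))\,dt=\int_0^1\zeta^\alpha\psi' .$$
Hölder's inequality gives $f_w(y)\le H(\psi)\int\zeta^\alpha\psi'$. Moreover,
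$$f_w(y)=\int_0^1\alpha\Big(\int_0^a\zeta\Big)^{\alpha-1}\zeta(a)\,da\ge\int_0^1\zeta(a)^\alpha\,\alpha a^{\alpha-1}da=\int_0^1N(y,t)^\alpha dt .$$
Integrate both inequalities with respect to $\Phi$. $\square$

The left-hand side in Lemma 3 is the value of $\rho$ in the Tawn-Molchanov model of Strokorb and Schlather (2015). Its minimality for balanced portfolios was shown by Yuen et al. (2020).

**Theorem 2.** *For $\alpha>1$, $d\ge2$ and $1\le m\le d$,*
$$K^*(d,m)\asymp K(d,m)+(\log d)^{\alpha-1}.$$

PROOF. **(Upper bound)** Suppose that $\psi(a)\le C(a^\alpha+d^{1-\alpha}a)$ on $[0,1]$, and that $\psi\asymp p$ there for a polynomial $p$ of degree at most $m$. Then $p(0)=0$. If $\Phi$ and $\Psi$ share their coefficients up to order $m$, then Lemma 3, (5.9) and (2.3) give
$$\rho_\Phi\le CH(\psi)\int p\,d\nu_\Psi\le CH(\psi)(\rho_\Psi+d^{1-\alpha})\le CH(\psi)\rho_\Psi .$$
It remains to choose $\psi$. Note that $d^{i-\alpha}a^i\le a^\alpha+d^{1-\alpha}a$ for $1\le i\le\alpha$.

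For $m\le\alpha$, take $\psi(a)=d^{1-\alpha}a+d^{m-\alpha}a^m$. Splitting the integral at $1/d$ gives $H(\psi)\le Cd^{\alpha-m}$ if $m<\alpha$, and $H(\psi)\le(1+\log d)^{\alpha-1}$ if $m=\alpha$. By monotonicity, this also covers $m>\alpha$ when $\theta=0$.

For $m>\alpha$ and $\theta>0$, let $\delta=\max(m^{-2},d^{-1})$ and
$$\psi(a)=d^{-\theta}a^r+a^{r+1}(a+\delta)^{\theta-1}.$$
We need a polynomial of degree at most $m-r-1$ that is comparable to $(a+\delta)^{\theta-1}$. For $m<2r+4$, a constant will do. Otherwise apply Lemma 4 i) to $s=1+a/(4\delta)$, with $\beta=\theta-1$, $B=1+1/(4\delta)$ and $q=\lceil\sqrt B\,\rceil$. The resulting degree is at most $1+m/2\le m-r-1$.

We have $\psi'(a)\ge d^{-\theta}a^{r-1}+a^r(a+\delta)^{\theta-1}$. Use the first term below $a_1=d^{-\theta}\delta^{1-\theta}\le\delta$, and the second on $[a_1,\delta]$ and on $[\delta,1]$. This gives
$$H(\psi)^{1/(\alpha-1)}\le C\Big\{(da_1)^{\theta/(\alpha-1)}+(\delta/a_1)^{(1-\theta)/(\alpha-1)}+\log(1/\delta)\Big\}.$$
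Hence $H(\psi)\le C\{(d\delta)^{\theta(1-\theta)}+(\log d)^{\alpha-1}\}$. In all cases, Theorem 1 now yields the upper bound.

**(Lower bound)** Since $K^*\ge K$, it suffices to bound $K^*(d,d)$ from below. Let $\Phi$ be $\gamma$ times the law of a random permutation of $(j^{-\alpha})_{j\le d}$, with $\gamma$ chosen to satisfy (2.1). Let $\Psi$ be the image of $\Phi(dy)\,dt$, $0<t<1$, under $(\mathbf 1\{y_j>t\})_{j\le d}$. The two measures share all $\lambda_I$. For equal weights,
$$\rho_\Phi=\gamma d^{-\alpha}\Big(\sum_{j\le d}\frac1j\Big)^\alpha,\qquad\rho_\Psi=\gamma d^{-\alpha}\sum_{j\le d}\frac{j^\alpha-(j-1)^\alpha}{j^\alpha}\le\alpha\gamma d^{-\alpha}\sum_{j\le d}\frac1j .$$
Their ratio is at least $(\log d)^{\alpha-1}/\alpha$. $\square$

For the matrix of pairwise coefficients, the method gives explicit bounds that do not involve $d$.

**Corollary 2.** *Let $Q=\sum_{i,j}w_iw_j\lambda_{\{i,j\}}$ and, for $\alpha\neq2$, $\kappa=\big((\alpha-1)/|\alpha-2|\big)^{\alpha-1}$. Then*
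$$\begin{aligned}Q&\le\rho(w)\le\tfrac32\kappa\,Q^{\alpha-1}&&(1<\alpha<2),\\ Q&\le\rho(w)\le\tfrac32Q\log(1+1/Q)&&(\alpha=2),\\ Q^{\alpha-1}&\le\rho(w)\le\tfrac12\kappa\,Q&&(\alpha>2).\end{aligned}$$

PROOF. By (5.9), $a\,\nu_\Phi(da)$ is a probability measure on $[0,1]$ with mean $Q$. The lower bounds follow from Lemma 3, using $a^\alpha\ge a^2$ for $\alpha\le2$ and Jensen's inequality for $\alpha>2$. For the upper bounds, take $\psi(a)=2Qa+a^2$ if $\alpha\le2$, and $\psi(a)=a^2$ otherwise. $\square$

## 6. Nonparametric estimation

By Theorem 1, an assessment of the VaR without model assumptions must in general use many coordinates jointly. We now determine how much data this takes, regarding $\alpha$ as given.

Consider $n$ independent copies of $X$. Let $R_{ij}$ be the rank of observation $i$ in margin $j$, counted from the largest, and let $R_{i*}=\min_jR_{ij}$. Integrating $f_w$ against the empirical spectral measure of Einmahl, de Haan and Piterbarg (2001) gives
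$$\hat\rho(w)=\frac1k\sum_{i=1}^nf_w(\hat Y_i),\qquad\hat Y_i=\mathbf 1\{R_{i*}\le k\}\,(R_{i*}/R_{ij})_{j\le d}.$$
The bias is measured by
$$b(t)=\sup_{0<s\le t}\ \sup_{w\in\Delta}\Big|\frac{\mathbb E[f_w(Y);\,U_*\le s]}{s\,\rho(w)}-1\Big|.\tag{6.10}$$
For every fixed distribution, $b(t)\to0$ as $t\to0$, because the $f_w$ are bounded and equicontinuous on $\mathbb S$.

**Theorem 3.** *Let $\alpha>1$, $1\le k\le n/2$, $u\ge1$ and $h=u+\log d$. Put*
$$\varepsilon(w)=\sqrt{\frac{\min\{u\,d^{\alpha-1},\,h/\rho(w)\}}k}+\frac{h^3}k+b(2k/n).$$
*With probability at least $1-Ce^{-u}$,*
$$|\hat\rho(w)/\rho(w)-1|\le C\varepsilon(w)\qquad\text{for all }w\in\Delta\text{ with }\varepsilon(w)\le c.$$

*Remark.* For portfolios with $\rho(w)$ bounded away from zero, the stochastic error depends on $d$ only logarithmically. The polynomial cost arises for portfolios with a large diversification benefit.

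PROOF. We may assume $h\le ck$ and $b:=b(2k/n)\le c$, since otherwise nothing is claimed. We first enclose the $\hat Y_i$ between two independent samples, in the spirit of the framing argument of Einmahl et al. (2001).

i) **(Margins)** Let $\xi_{ij}=nU_{ij}$, $\xi_i=\min_j\xi_{ij}$ and $Y_i=(\xi_i/\xi_{ij})_j$. With $N_j(v)=\#\{i:\xi_{ij}\le v\}$ we have $R_{ij}=N_j(\xi_{ij})$. Lemma 1 of Wellner (1978) implies
$$\mathbb P\Big(\sup_{s\le v\le n}|N_j(v)/v-1|>x\Big)\le2e^{-sx^2/3},\qquad0<x\le1.$$
Put $\delta(s)=[6\{h+\log(2k/s)\}/s]^{1/2}$, which decreases on $(0,2k]$. Apply the inequality for all $j$ and all $s=2^{-l}k$, $l\ge0$, with $x=\delta(2s)$ whenever this is at most one. Also $\mathbb P(\min_i\xi_i<e^{-h})\le e^{-u}$. Thus, outside an event of probability $5e^{-u}$, all $\xi_i\ge e^{-h}$ and
$$|N_j(v)/v-1|\le\delta(s)\quad\text{for all }j\text{ and }v\in[s,n],\text{ whenever }s\le2k\text{ and }\delta(s)\le1.\tag{6.11}$$

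ii) **(Enclosure)** We have $\bar\delta:=\delta(k/2)\le1/4$. Define $s_0\le k/2$ by $\delta(s_0)=1/4$, so that $h\le s_0\le96(h+\log2k)$. Let $k_-=(1-\bar\delta)k$ and $k_+=(1+2\bar\delta)k$. From (6.11) we obtain the following.

- If $\xi_i\le k_-$, then $R_{i*}\le k$. If $\xi_i>k_+$, then $R_{i*}>k$.
- If $s_0\le\xi_i\le k_+$, then $(1-2\delta(\xi_i))Y_{ij}\le R_{i*}/R_{ij}\le(1+3\delta(\xi_i))Y_{ij}$.
- If $\xi_i<s_0$, then $R_{i*}\le2s_0$ and $R_{ij}\ge\xi_{ij}/s_0$.

Define
$$\kappa_-(s)=(1-2\delta(s))\mathbf 1_{[s_0,k_-]}(s),\qquad\kappa_+(s)=\frac{2s_0^2\,\mathbf 1_{(0,s_0)}(s)}{\max(s,e^{-h})}+(1+3\delta(s))\mathbf 1_{[s_0,k_+]}(s).$$
Then, coordinatewise,
$$Y_i^-:=\kappa_-(\xi_i)Y_i\le\hat Y_i\le Y_i^+:=\min\{\kappa_+(\xi_i)Y_i,1\}.$$
For each sign, the $Y_i^\pm$ are iid in $[0,1]^d$. The sums $T^\pm(w)=\sum_if_w(Y_i^\pm)$ satisfy $T^-\le k\hat\rho\le T^+$ on the event of step i).

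iii) **(Means)** A nonincreasing function $\kappa\ge0$ vanishing beyond $2k$ is a mixture of indicators of intervals $(0,s]$. By (6.10), $n\,\mathbb E[\kappa(\xi_1)f_w(Y_1)]$ therefore lies between $(1\pm b)\rho(w)\int\kappa$. Apply this to $\kappa_+$, $\mathbf 1_{(0,k_-]}$ and $\mathbf 1_{(0,k_-]}-\kappa_-$. We have
$$\int_0^{2k}\delta\le C\sqrt{hk},\qquad\int_0^{s_0}\kappa_+\le Cs_0^3\le C(h^3+\sqrt k).$$
Since $f_w$ is homogeneous and $T^-\le T^+$, it follows that
$$\Big|\frac{\mathbb ET^\pm(w)}{k\rho(w)}-1\Big|\le C\big(b+\sqrt{h/k}+h^3/k\big)\le C\varepsilon(w).$$

iv) **(Fluctuations)** Let $\Gamma(w)=\sum_jw_j\log(dw_j)\in[0,\log d]$. Apply Lemma 5 of the Appendix to $T^\pm$. For fixed $\eta\in(0,1]$, outside a further event of probability $8e^{-u}$, all $w$ with $\varepsilon(w)\le c$ satisfy
$$\Big|\frac{\hat\rho(w)}{\rho(w)}-1\Big|\le C\Big\{\varepsilon(w)+\eta+\frac{\Gamma(w)+u}{\eta k\rho(w)}\Big\}.\tag{6.12}$$
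By (2.3) and Jensen's inequality,
$$d^{\alpha-1}\rho(w)\ge\sum_jw_j(dw_j)^{\alpha-1}\ge e^{(\alpha-1)\Gamma(w)}.$$
Hence $(\Gamma(w)+u)/\rho(w)\le Cud^{\alpha-1}$. The choice $\eta=(ud^{\alpha-1}/k)^{1/2}$ thus covers all $w$ for which the minimum in $\varepsilon(w)$ is its first entry.

For the other $w$, use (6.12) with $h$ in place of $u$, for all $\eta=(2^lh/k)^{1/2}\le1$ with integers $0\le l\le(\alpha-1)\log_2d$. The exceptional probabilities add up to at most $Ce^{-u}$. Given $w$, choose $l$ with $2^l\le1/\rho(w)<2^{l+1}$. $\square$

## 7. The optimal rate

**Condition 1 (Second order condition).** *For given $\tau>0$ and $t_0\in(0,1]$, we have $b(t)\le(t/t_0)^\tau$ for $0<t\le t_0$.*

Let $\mathcal F$ be the class of distributions as in Section 2 that satisfy Condition 1. The scale of $t_0$ is indicated by independent losses. For these, $f_w(Y)\ge U_*$ and equal weights give $1+b(t)\ge d^\alpha t/(2e)$ for $t\le1/d$. So $\mathcal F$ can contain them only if $t_0\le Cd^{-\alpha}$.

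**Theorem 4.** *Let $\alpha>1$, $d\ge3$ and $t_0\le d^{-\alpha}/2$. With constants depending only on $\alpha$ and $\tau$,*
$$\inf_{\tilde\rho}\ \sup_{\mathcal F}\ \mathbb E\min\Big\{1,\sup_{w\in\Delta}\Big|\frac{\tilde\rho(w)}{\rho(w)}-1\Big|\Big\}\asymp\varepsilon_*:=\min\Big\{1,\Big(\frac{d^{\alpha-1}}{nt_0}\Big)^{\tau/(2\tau+1)}\Big\},$$
*where the infimum is over all estimators. The upper bound holds for every $t_0\le1$ and is attained by $\hat\rho$ with a suitable $k$. The lower bound already holds for known margins and the equally weighted portfolio.*

PROOF. i) **(Upper bound)** We may assume $\varepsilon_*\le1/2$. Take $k=\lfloor d^{\alpha-1}/(2\varepsilon_*^2)\rfloor$. Then $2k/n\le t_0\varepsilon_*^{1/\tau}$. Since $h^3\le Cu^3d^{\alpha-1}$, we get $\varepsilon(w)\le Cu^3\varepsilon_*$. By Theorem 3, the truncated loss exceeds $Cu^3\varepsilon_*$ with probability at most $Ce^{-u}$. Integrate over $u$.

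ii) **(Two spectral measures)** Put $\sigma=d^{-\alpha}$ and $\ell=\lfloor d/3\rfloor$. Let $\pi_s$ be the uniform distribution on the vectors with $s$ coordinates equal to $1$ and all others equal to $\sigma$. For $0\le\epsilon\le1/4$ set
$$\Phi_\epsilon=\gamma\Big[d\,\pi_1+d^{1-\alpha}\big\{(1+\epsilon)\pi_\ell+(1-2\epsilon)\pi_{2\ell}+(1+\epsilon)\pi_{3\ell}\big\}\Big].$$
The univariate margins of $\Phi_\epsilon$ do not depend on $\epsilon$. One value $\gamma\in[1/5,1]$ therefore ensures the constraints in (2.1) for all $\epsilon$.

For equal weights, $f_w=d^{-\alpha}\{1+s(1-1/d)\}^\alpha$ on the support of $\pi_s$. The second difference of this expression at $s=\ell,2\ell,3\ell$ is at least $c$. Thus
$$\rho_{\Phi_\epsilon}-\rho_{\Phi_0}\ge c\,\epsilon\,d^{1-\alpha},\qquad\rho_{\Phi_\epsilon}\le Cd^{1-\alpha}.\tag{7.13}$$

iii) **(Two distributions)** Let $t=t_0\varepsilon_*^{1/\tau}$. Take the measure equal to $ds\,\Phi_\epsilon(dy)$ for $0<s\le t$ and to $ds\,\Phi_0(dy)$ for $t<s\le\sigma/2$. Map it into $(0,1)^d$ by $(s,y)\mapsto(s/y_j)_j$. The image has mass at most $d\sigma/2<1$.

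Its $j$th margin has the density $v\mapsto\int y_j\mathbf 1\{vy_j\le\sigma/2\}\,d\Phi_0$. This density is at most one, equals one on $(0,\sigma/2]$, and does not depend on $\epsilon$. Add the appropriate multiple of the product of the missing marginal measures, which is concentrated on $(\sigma/2,1]^d$. We obtain a law $P_\epsilon$ for $U$ with uniform margins. Put $X_j=U_j^{-1/\alpha}$.

The spectral measure of $P_\epsilon$ is $\Phi_\epsilon$. Its bias vanishes on $(0,t]$. On $(t,t_0]$ it is at most $4\epsilon$, because $(1-2\epsilon)\Phi_0\le\Phi_\epsilon\le(1+\epsilon)\Phi_0$. For $\epsilon=\varepsilon_*/4$, both $P_0$ and $P_\epsilon$ therefore satisfy Condition 1. Moreover,
$$n\chi^2(P_\epsilon,P_0)\le6nt\,d^{1-\alpha}\epsilon^2\le3/8.$$
By Pinsker's inequality, the two sample laws are at total variation distance less than $1/2$. In view of (7.13), every estimator has relative error at least $c\varepsilon_*$, with probability at least $1/4$, under one of them. $\square$

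## 8. Conclusion

For long-only portfolios of nonnegative, tail-equivalent losses with $\alpha>1$, we have determined the worst-case cost of three simplifications. Restricting attention to groups of bounded size costs a power of $d$, unless $\alpha$ is an integer not exceeding the group size. Replacing the full tail copula by all its coefficients costs a power of $\log d$. Estimating the dependence from ranks requires a number of exceedances per margin of order $d^{\alpha-1}$. All statements refer to the limit (2.2). Short positions, the estimation of $\alpha$ and a data-driven choice of $k$ are not treated.

## A. Appendix

### A.1. Two polynomials

The following constructions use the classical Chebyshev and Fejér polynomials.

**Lemma 4.** *i) For $\beta>-1$, $B>1$ and $q\in\mathbb N$, there is a polynomial $p$ of degree less than $q+\lceil\beta\rceil$ such that $|p(s)/s^\beta-1|\le2e^{-2q/\sqrt B}$ on $[1,B]$.*

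*ii) For integers $1\le\ell<d$, there is a polynomial $P$ of degree at most $2\pi\sqrt{d(\ell+1)}$ such that $P(0)=1$, $P(1)=\dots=P(\ell+1)=0$ and $0\le P(s)\le(\ell+1)!\,(4s)^{-\ell-1}$ on $(0,d]$.*

PROOF. i) The case of integer $\beta$ is trivial. Otherwise, after factoring out $s^{\lceil\beta\rceil}$, we may assume $-1<\beta<0$. Then $s^\beta=c_\beta\int_0^\infty t^\beta(s+t)^{-1}dt$. Let $T$ be the Chebyshev polynomial of degree $q$ for the interval $[1,B]$, and put
$$p(s)=c_\beta\int_0^\infty t^\beta\,\frac{1-T(s)/T(-t)}{s+t}\,dt .$$
The integrand, and hence $p$, is a polynomial in $s$ of degree less than $q$. The error bound follows from $|T|\le1$ on $[1,B]$ and
$$|T(-t)|\ge|T(0)|\ge\frac12\Big(\frac{\sqrt B+1}{\sqrt B-1}\Big)^q\ge\frac12e^{2q/\sqrt B}.$$

ii) For $1\le i\le\ell+1$, let $q_i=\lceil\pi\sqrt{d/i}\,\rceil$ and $B_i=i/\sin^2(\pi/q_i)$. Then $d\le B_i\le iq_i^2/4$. The relation
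$$P_i(B_i\sin^2x)=\Big(\frac{\sin q_ix}{q_i\sin x}\Big)^2$$
defines a polynomial of degree $q_i-1\le\pi\sqrt{d/i}$. It satisfies $P_i(0)=1$, $P_i(i)=0$ and $0\le P_i(s)\le i/(4s)$ on $(0,d]$. Take $P=\prod_iP_i$. $\square$

### A.2. A concentration inequality

The proof below combines an antithetic multilevel expansion (see Giles (2015)) with the PAC-Bayesian change of measure (see Catoni (2007)). The use of the latter on several scales goes back to Audibert and Bousquet (2007).

**Lemma 5.** *Let $\alpha>1$, let $Y_1,\dots,Y_n$ be iid in $[0,1]^d$, and put $T(w)=\sum_if_w(Y_i)$ and $\Gamma(w)=\sum_jw_j\log(dw_j)$. For $u\ge1$ and $0<\eta\le1$, with probability at least $1-4e^{-u}$,*
$$|T(w)-\mathbb ET(w)|\le\eta\,\mathbb ET(w)+C\,\frac{\Gamma(w)+u}\eta\qquad\text{for all }w\in\Delta.$$

PROOF. i) **(Expansion)** Let $\bar\alpha=\lceil\alpha\rceil\ge2$ and $\phi(x)=(x-\bar\alpha)_+^\alpha$. For $N=1,2,4,\dots$ and $J=(j_1,\dots,j_{2N})\in\{1,\dots,d\}^{2N}$, put
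$$A=\sum_{i\le N}y_{j_i}^{1/\alpha},\qquad B=\sum_{i>N}y_{j_i}^{1/\alpha},\qquad Z=2^{-\alpha}\phi(A+B)-\frac{\phi(A)+\phi(B)}2,\qquad g_J(y)=N^{-\alpha}Z .$$
Write $E_{w,N}$ for expectation when the $2N$ indices are drawn independently from $w$.

The numbers $e_N=N^{-\alpha}E_{w,N}\phi(A)$ lie in $[0,1]$, and $e_1=0$. By the law of large numbers, $e_N\to f_w(y)$. Since $E_{w,N}g_J(y)=e_{2N}-e_N$, we have
$$f_w=\sum_NE_{w,N}\,g_J,\tag{A.14}$$
with uniformly bounded partial sums.

ii) **(Second moments)** Let $\beta=\min(\alpha,2)>1$. We claim that
$$E_{w,N}\,g_J(y)^2\le CN^{-\beta}f_w(y).\tag{A.15}$$
Put $\mu=E_{w,N}A=Nf_w(y)^{1/\alpha}\le N$.

Let $\mu\le1$. For $x\ge\bar\alpha$, Chernoff's inequality bounds the probability of $\{A+B\ge x\}$ by $(2e\mu/x)^x\le\mu^\alpha(2e/x)^x$. As $|Z|\le\phi(A+B)$, we get $E_{w,N}Z^2\le C\mu^\alpha$.

Let $\mu>1$. Apply the inequality $|(1+x)_+^\alpha-1-\alpha x|\le C(x^2+|x|^{\bar\alpha})$ with $\mu(1+x)$ equal to $(A+B-\bar\alpha)/2$, $A-\bar\alpha$ and $B-\bar\alpha$ in turn. In $Z$, the constant terms cancel and the linear terms add up to $\alpha\bar\alpha\mu^{\alpha-1}/2$. By Rosenthal's inequality, each of the three variables $x$ has $L_{2\bar\alpha}$-norm at most $C\mu^{-1/2}$. Hence
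$$E_{w,N}Z^2\le C\mu^{2\alpha-2}\le C\mu^\alpha N^{\alpha-\beta}.$$
In both cases (A.15) follows.

iii) **(Change of measure)** For real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. For $t>0$ and either sign, the variable
$$\Xi_J=\pm t\sum_i\{g_J(Y_i)-\mathbb Eg_J(Y_i)\}-\frac{t^2}2\sum_i\{g_J(Y_i)^2+\mathbb Eg_J(Y_i)^2\}$$
therefore satisfies $\mathbb Ee^{\Xi_J}\le1$. By Markov's inequality, $d^{-2N}\sum_Je^{\Xi_J}\le e^{Nu}$ for both signs, outside an event of probability $2e^{-Nu}$. Jensen's inequality then gives $E_{w,N}\Xi_J\le2N\Gamma(w)+Nu$ for all $w$. With (A.15),
$$\Big|E_{w,N}\sum_i\{g_J(Y_i)-\mathbb Eg_J(Y_i)\}\Big|\le CtN^{-\beta}\{T(w)+\mathbb ET(w)\}+\frac{2N(\Gamma(w)+u)}t .$$
Choose $t=c\eta N^{(1+\beta)/2}$. Both terms then carry the factor $N^{(1-\beta)/2}$, which is summable over $N=1,2,4,\dots$. For small $c$, (A.14) yields
$$|T(w)-\mathbb ET(w)|\le\frac\eta3\{T(w)+\mathbb ET(w)\}+C\,\frac{\Gamma(w)+u}\eta$$
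outside an event of probability $2\sum_Ne^{-Nu}\le4e^{-u}$. Insert $T\le\mathbb ET+|T-\mathbb ET|$ and rearrange. $\square$
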